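# One Hidden Layer Defeats Unbiased Exploration in Partial Label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an input comes with $k$ allowed labels, the Libra loss of Zombori et al. trains softmax regression without changing the ratios between the probabilities of these labels. We determine how much of this guarantee a loss can retain under gradient flow on ReLU networks with one hidden layer. The Libra loss itself becomes winner-take-all from Gaussian initialization. More generally, every analytic loss that lets a fully labelled sample resolve an ambiguous one can be driven, from near any starting prediction, onto any allowed label. For these losses, the least worst-case total variation distance between the initial and final distributions over the allowed labels is exactly $1-1/k$. Discarding the initial ratios altogether achieves the same value. If we ask only that the loss have no stationary points, the infimum is exactly $1-2/k$. The lower bounds combine the topology of level sets with a construction that makes training follow any path along which the loss decreases.

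**Keywords:** partial label learning, disjunctive supervision, gradient flow, lower bounds

## 1 Introduction

In *Partial Label Learning* (PLL), each training input carries a set of allowed labels, and one unknown member of the set is correct. Under *Disjunctive Supervision* (DS), every member is correct. In both settings, a single sample gives no reason to prefer one allowed label to another.

Zombori et al. (2023) showed that training can create such a preference. For softmax regression, the negative log likelihood (NLL) of the allowed set sends all probability to the allowed label that starts highest. They proposed that updates should instead be *Probability Ratio Preserving* (PRP), and constructed the Libra loss, which has this property. Their theorems concern models without hidden layers. They give experimental evidence that the behaviour persists approximately in deeper networks, and leave more general settings open.

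A single hidden unit already changes the outcome.

**Example 1 (Libra with one hidden unit).** There are three labels $A,B,C$, of which $A$ and $B$ are allowed. The logits are $z=wh+c$, where $h$ is one ReLU unit. Initially $h=1$, $w=(\varepsilon,-\varepsilon,0)$ and $c=0$. The Libra loss is $z_C-(z_A+z_B)/2$, so the output parameters of $A$ and $B$ receive identical updates. However, the unit that they share grows. Solving the training equations (1) below gives, for a constant $\kappa\ge1$,
$$\log\frac{p_A(t)}{p_B(t)}=2\varepsilon h(t)=2\varepsilon\cosh\big(t\sqrt{3\kappa/2}\big).$$
For every $\varepsilon>0$, label $A$ takes all the probability.

One might hope to repair this with another loss, or at least to keep the distortion small. We show that this is impossible for any analytic loss that still allows other samples to choose among the allowed labels.

**Contributions.**

- We prove that the Libra loss is winner-take-all on one-hidden-layer networks with Gaussian output weights, and find the rate (Theorem 5).
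- We prove that any allowed label can be made to win under any *disambiguating* loss that is analytic or has no stationary points. The optimal worst-case bias in this class is $1-1/k$ (Theorem 7).
- We drop the disambiguation requirement and find the optimal worst-case bias, $1-2/k$, among all losses without stationary points (Theorem 8).
- We show that, from an open set of initializations, a one-hidden-layer network follows any prescribed polygonal path along which the loss has negative derivative (Lemma 9).

Table 1 lists the optimal values. On softmax regression, the Libra loss achieves $0$ in every entry.

| Class of losses | Distortion during training | Distortion at the end |
|---|---|---|
| Disambiguating, and either analytic or without stationary points | $1$ | $1-1/k$ |
| Without stationary points | $0$ if $k=2$; $\;1/2$ if $k=3$; $\;1$ if $k\ge4$ | $1-2/k$ |

*Table 1: Infimum over losses of the worst-case total variation distortion with one hidden layer.*

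**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, and Section 5 discusses their scope. The appendices contain the proofs.

## 2 Related work

**Partial labels.** Cour et al. (2011) and Feng et al. (2020) study the statistical properties of losses for PLL. Guu et al. (2017) observed that likelihood training favours outputs that are already probable, and reweighted the gradient to counter this. The closest work is Zombori et al. (2023), to whom the PRP property and the Libra and Sag losses are due. Zombori and Indruck (2025) apply the Libra loss to graph neural networks in theorem proving. We know of no earlier theorem on how closely a loss can preserve ratios once a hidden layer is trained.

**Loss of diversity.** In reinforcement learning with binary rewards, the ratio-preserving target is the base model conditioned on correctness. Dymetman (2026) explains how a KL penalty towards a stored base model selects this target, and argues that misspecification leads to collapse. Our networks can represent the target exactly, but our losses have no stored reference. Varre et al. (2026) show that a softmax polarizes when it is trained jointly with a value matrix that follows it. In our setting the trainable layers precede the softmax, and the loss is free to resist polarization.

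**Initialization and training dynamics.** We use the conservation law of Du et al. (2018). It is known that imbalance between layers changes the metric in which a network descends (Williams et al., 2019; Kunin et al., 2024). Lemma 9 has two further antecedents. Bárta et al. (2012) show that a flow with a strict Lyapunov function is a gradient flow for some metric. Abbe and Sandon (2020) design networks and initializations whose training emulates other algorithms. We need to realize a given descent path in the Euclidean parameter metric of a standard shallow network.

**Level sets.** Our topological arguments adapt classical ideas: the unicoherence of Euclidean space, the tree formed by the components of level sets (Kronrod, 1950), and the median of this tree (Entov and Polterovich, 2003). Lemma 15 is a variant, for edges of the simplex, of the one-dimensional case of the topological central point theorem of Karasev (2010). We prove the versions that we use.

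## 3 Preliminaries and Problem Statement

Fix an input $x$ and a set $Y\subset\{1,\dots,m\}$ of $k$ allowed labels, with $2\le k<m$. For logits $z\in\mathbb R^m$, put
$$p=\operatorname{softmax}(z),\qquad P=\sum_{i\in Y}p_i,\qquad q=(p_i/P)_{i\in Y}.$$
The vector $q$ lies in the simplex $\Delta$ of distributions on $Y$. Preserving ratios means keeping $q$ fixed. We write $\mathrm{TV}$ for total variation distance, $e_i$ for a coordinate vector, $\mathbf 1_Y$ for the indicator vector of $Y$, and $|\cdot|$ for the Euclidean or Frobenius norm.

**Losses.** A *loss* is a function of $p$ and $Y$. We write it as a function $\ell(z)$ of the logits and assume that $g=\nabla\ell$ is locally Lipschitz. A point is *stationary* if $g=0$ there. Following Zombori et al., a loss is *acceptable-dependent* if it is a symmetric function of the allowed probabilities. Their two losses are
$$\ell_{\rm Lib}(z)=\log\sum_{j\notin Y}e^{z_j}-\frac1k\sum_{i\in Y}z_i,\qquad 
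\ell_{\rm Sag}(z)=\frac1{m-k}\sum_{j\notin Y}z_j-\frac1k\sum_{i\in Y}z_i .$$
They prove that every acceptable-dependent loss that is PRP for softmax regression has the form $\varphi\circ\ell_{\rm Lib}$. The NLL is $-\log P$.

**Networks.** A network of width $n$ computes
$$a=Vx+b,\qquad h=\max(a,0),\qquad z=Wh+c,$$
where $W$ has columns $w_1,\dots,w_n$. All parameters are trained. Unit $j$ is *active* if $a_j>0$. We study gradient flow, the limit of small learning rates.

**Definition 2 (Run).** A *run* is the gradient flow of $\ell$ in $(V,b,W,c)$, on its maximal time interval. An inactive unit receives no gradient and stays inactive. The run *fits* if $P\to1$.

With $\kappa=1+|x|^2$, the active units and the offset $c$ obey
$$\dot h_j=-\kappa\, w_j\cdot g,\qquad \dot w_j=-h_jg,\qquad \dot c=-g. \tag{1}$$
Each unit switches off at most once, so the initialization determines the run. The quantity $h_j^2-\kappa|w_j|^2$ is conserved, and
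$$\dot z=-Kg,\qquad K=(1+|h|^2)I+\kappa\sum_{j\text{ active}}w_jw_j^{\top}. \tag{2}$$
Width $0$ gives $\dot z=-g$, which is softmax regression up to the unit of time. The map $(V,b)\mapsto a$ is linear and onto, so we may describe open sets and null sets of initializations in terms of $(a,W,c)$.

**Definition 3 (Drift and bias).** Let $\operatorname{drift}(\ell)$ be the least $\beta$ such that
$$\sup_t\mathrm{TV}(q(t),q(0))\le\beta$$
for every width and Lebesgue-almost every initialization. Define $\operatorname{bias}(\ell)$ in the same way, with $\sup_t$ replaced by the limit superior at the end of the run.

A PRP loss has drift $0$. Small bias is a weaker demand, since it allows the ratios to move and then return. A loss that always ends at the uniform distribution on $Y$ has bias $1-1/k$.

## 4 Bias in the presence of a hidden layer

### 4.1 The Libra Loss Is Winner-Take-All

We begin with exact preservation.

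**Proposition 4.** *For any width $n\ge1$, a loss that keeps $q$ constant on every run is constant.*

For the Libra and Sag losses, the failure is both extreme and typical. Call unit $j$ *strong* if $a_j(0)>\sqrt\kappa\,|w_j(0)|$.

**Theorem 5 (Winner-take-all).** *Let the loss be $\varphi\circ\ell_{\rm Lib}$ or $\varphi\circ\ell_{\rm Sag}$, with $\varphi'>0$. Let $W(0)$ have independent $N(0,\sigma^2)$ entries, with $\sigma>0$, independent of the other initial parameters. Almost surely on the event that some unit is strong, there is an $i^*\in Y$ such that $p_{i^*}\to1$. Moreover, for every other $i\in Y$,*
$$\log\frac{p_{i^*}}{p_i}=\Theta\Big(\sqrt{\log\tfrac1{1-P}}\,\Big),$$
*with constants that depend on the initialization.*

For example, let the $a_j(0)$ be independent centred Gaussians of fixed variance, and let $\sigma^2=1/n$. For fixed $m$ and $x$, each unit is strong with probability tending to $1/2$. Collapse therefore has probability $1-e^{-\Omega(n)}$. The rate is slow as a function of $1-P$. This is consistent with the small distortion that Zombori et al. observe in runs stopped at $1-P=10^{-4}$.

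### 4.2 Losses That Can Disambiguate

Zombori et al. want a sample to be neutral among its allowed labels so that other samples can decide between them. We formalize the simplest such decision, and require it only of softmax regression.

**Definition 6 (Disambiguating loss).** A loss $\ell$ is *disambiguating* if both of the following hold.

- **(D1)** The flow $\dot z=-\nabla\ell$ has $P\to1$ from almost every starting point.
- **(D2)** For every $i\in Y$ and every integer $N\ge1$, the flow $\dot z=-\nabla(N\ell-\log p_i)$ has $p_i\to1$ from almost every starting point.

Condition (D2) concerns a dataset with $N$ copies of $(x,Y)$ and one fully labelled sample $(x,i)$. It asks that training converge to the only label that agrees with all the data. The NLL, Libra and Sag losses are disambiguating (Appendix C).

**Theorem 7 (Any allowed label can win).**

*(a) Let $\ell$ be a disambiguating loss that is real-analytic or has no stationary points. Fix any $z^\circ\in\mathbb R^m$, any labels $i_1,\dots,i_r\in Y$ and any $\delta\in(0,1)$. For every sufficiently large width, there is a nonempty open set of initializations with $|z(0)-z^\circ|<\delta$ whose runs satisfy*
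$$p_{i_1}(t_1)>1-\delta,\quad\dots,\quad p_{i_r}(t_r)>1-\delta$$
*at some times $t_1\le\dots\le t_r$. Moreover, $\operatorname{drift}(\ell)=1$ and $\operatorname{bias}(\ell)\ge1-1/k$.*

*(b) There is an analytic, acceptable-dependent, disambiguating loss without stationary points that fits on every run and has bias $1-1/k$.*

*Proof sketch for (a).* Consider all logits that can be reached from near $z^\circ$ while decreasing the loss. If none has $p_i>1-\delta$, then a connected part of the boundary of this region separates it from label $i$. We show that the loss is constant on this wall. If the loss is lower somewhere behind the wall, enough copies of $(x,Y)$ make the wall impassable, contradicting (D2). Otherwise the wall is stationary and stops nearby trajectories, contradicting (D1). Hence a decreasing path to label $i$ exists, and Lemma 9 turns it into a run. Appendix C has the details.

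### 4.3 Losses Without Stationary Points

We next give up disambiguation, and ask only that every prediction receive a nonzero gradient. Every loss that fits softmax regression from all starting points meets this condition.

**Theorem 8.** *Put $d_2=0$, $d_3=1/2$, and $d_k=1$ for $k\ge4$.*

*(a) Every loss without stationary points has $\operatorname{drift}(\ell)\ge d_k$ and $\operatorname{bias}(\ell)\ge1-2/k$.*

*(b) Each bound is approached arbitrarily closely by acceptable-dependent losses that have no stationary points and fit on every run.*

Thus a loss of this kind can protect a single ratio to any accuracy, but it cannot protect two. For large $k$, it does barely better than forgetting the initial ratios.

### 4.4 Following a Prescribed Path

Both lower bounds use the same construction. A *descending path* is a sequence of *corners* $z^0,\dots,z^n$ such that
$$\nabla\ell(z)\cdot(z^j-z^{j-1})<0\quad\text{for all } z\in[z^{j-1},z^j]\text{ and all }1\le j\le n.$$
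We allow $n=0$.

**Lemma 9 (Path following).** *For every descending path $z^0,\dots,z^n$ and every $\varepsilon>0$, there is a nonempty open set of initializations of width $n$ with the following property. Units $1,\dots,n$ switch off at times $0<t_1<\dots<t_n$, and $|z(t_j)-z^j|<\varepsilon$ for $0\le j\le n$, where $t_0=0$.*

Each unit stores one segment of the path. Rescaling a unit leaves its output unchanged but alters how fast it trains, and we use this freedom to make the units act one at a time. Larger widths are obtained by adding inactive units. Appendix E extends the construction to deeper networks and to smooth activations.

### 4.5 The Role of the Hypotheses

A loss can have small drift if it has stationary points and also fails to disambiguate.

**Example 10 (Freezing the ratios).** For an integer $J>k$, let
$$\ell=-P\prod_{i\in Y}\sin^2(\pi Jq_i).$$
Almost every initialization has $\ell<0$. The loss never increases, so no $q_i$ can then cross a multiple of $1/J$, and the drift is at most $k/(2J)$. These runs also fit, since $\mathbf 1_Y\cdot g=(1-P)\ell$ tends to $0$ by Lemma 13. This loss is analytic, so Theorem 7 shows that it violates (D2). The barriers that hold the ratios in place also block the evidence from other samples.

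## 5 Conclusion

With one hidden layer, the Libra loss recreates the winner-take-all behaviour that it removes from softmax regression. No analytic disambiguating loss has a better worst-case bias than one that ends at the uniform distribution. We close with the limits of these conclusions.

**Worst-case and typical initializations.** Theorem 5 concerns ordinary random initialization. Theorems 7 and 8 are worst-case statements, like the PRP property itself. Their bad initializations have positive measure, but they use very different scales and a width that depends on the loss. We give no quantitative bound on their probability. The optimal distortion at a fixed width remains open.

**Other training rules.** Our losses see only the current prediction and the allowed set, and our optimizer is gradient flow. Methods that store the initial prediction, or that correct the update using the matrix $K$, fall outside the lower bounds. These are the natural places to look for a guarantee that holds for all initializations.

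## Appendix A. Winner-take-all with a hidden layer

**Proof of Proposition 4.** Fix $z$ and distinct $i,i'\in Y$. Make one unit active, give it an arbitrary outgoing vector $w$, and choose $c$ so that the logits equal $z$. Constancy of $q$ and (2) give
$$(1+|h|^2)(g_i-g_{i'})+\kappa\,\big(w\cdot(e_i-e_{i'})\big)(w\cdot g)=0.$$
Taking $w=0$ shows that $g_i=g_{i'}$. Then $w\cdot g=0$ for a dense set of $w$, so $g=0$. ∎

**Proof of Theorem 5.** Composition with $\varphi$ multiplies the vector field by a positive continuous factor, which only reparametrizes time. So let $\ell$ be $\ell_{\rm Lib}$ or $\ell_{\rm Sag}$.

In both cases $\nu:=-g$ equals $\mathbf 1_Y/k$ minus a probability vector supported outside $Y$. Hence
$$|\nu(t)|\le\sqrt2,\qquad \nu(t)\cdot\nu(t')\ge1/k\quad\text{for all }t,t'. \tag{3}$$
The system (1) has linear growth, so the run exists for all time.

**1. A reference unit.** Along the run, solve
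$$\dot H=\kappa\,\omega\cdot\nu,\qquad \dot\omega=H\nu,\qquad H(0)=1,\quad\omega(0)=0.$$
Then $H^2-\kappa|\omega|^2=1$, so $H\ge1$. By (3),
$$\dot H(t)=\kappa\int_0^tH(t')\,\nu(t')\cdot\nu(t)\,dt'\ge\frac\kappa k\int_0^tH.$$
Integrating and iterating gives $H(t)\ge\cosh(t\sqrt{\kappa/k})$.

**2. The vector $\rho=h/H$ converges.** Suppose that unit $j$ is active at time $t$. For each constant $r$, the pair $(h_j-rH,\;w_j-r\omega)$ solves the same linear system as $(H,\omega)$ on $[0,t]$. Therefore $(h_j-rH)^2-\kappa|w_j-r\omega|^2$ is constant there. Taking $r=\rho_j(t)$ gives
$$\kappa|w_j(t)-\rho_j(t)\omega(t)|^2+(\rho_j(t)-h_j(0))^2=\kappa|w_j(0)|^2. \tag{4}$$
It follows that
$$|\dot\rho_j|=\frac{\kappa\,|(w_j-\rho_j\omega)\cdot\nu|}{H}\le\frac{\sqrt2\,\kappa\,|w_j(0)|}{H},$$
which is integrable. Inactive units have $\rho_j=0$. Thus $\rho$ has a limit $\rho^*$.

For a strong unit, (4) gives $\rho_j\ge h_j(0)-\sqrt\kappa|w_j(0)|>0$. Such a unit never switches off, and $\rho^*\ne0$.

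**3. There is a unique winner.** Let $\Pi$ be the orthogonal projection onto the vectors that are supported on $Y$ and sum to zero. We have $\Pi\nu=0$, and $\nu$ depends on $z$ only through $(I-\Pi)z$. Consequently $\Pi W$ and $\Pi c$ are constant, and $(a,c,(I-\Pi)W)$ evolves without reference to $\Pi W$.

The limit $\rho^*$ is therefore a function of $(a(0),c(0),(I-\Pi)W(0))$, and is independent of the Gaussian matrix $\Pi W(0)$. Put $s=\Pi W(0)\rho^*$. Given $\rho^*\neq0$, the difference $s_i-s_{i'}$ has law $N(0,2\sigma^2|\rho^*|^2)$ for distinct $i,i'\in Y$. So $s$ almost surely has a unique maximizer $i^*$ on $Y$. For every other $i\in Y$,
$$z_{i^*}-z_i=H\,(s_{i^*}-s_i+o(1))=\Theta(H).$$

**4. The disallowed labels.** By (4) and $|c(t)|=O(1+t)$,
$$z=c+H\sum_j\rho_jw_j=|\rho|^2H\omega+O(H).$$
For $i\in Y$ and $j\notin Y$,
$$\sqrt2\,|\omega|\ge\omega_i-\omega_j\ge\frac1k\int_0^tH\ge\frac{|\omega|}{\sqrt2\,k}.$$
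Since $|\omega|=\Theta(H)$, we obtain $z_i-z_j=\Theta(H^2)$. Hence $\log\frac1{1-P}=\Theta(H^2)$, which together with Step 3 proves the theorem. ∎

## Appendix B. Lemmas on paths and runs

**Proof of Lemma 9.** Put $y_j=z^{j-1}-z^j$. For a large number $R\ge2$, introduce the coordinates
$$R_j=R^{\,n+1-j},\qquad \alpha_j=R_jh_j,\qquad v_j=w_j/R_j.$$
Then $z=c+\sum_j\alpha_jv_j$, and for active units (1) becomes
$$\dot\alpha_j=-\kappa R_j^2\,v_j\cdot g,\qquad \dot v_j=-R_j^{-2}\alpha_jg,\qquad\dot c=-g.$$

For $\xi\in(0,1)$, say that a state is in *stage $j$* if:

- units $1,\dots,j-1$ are inactive;
- $0<\alpha_j<1+\xi$, and $|\alpha_i-1|<\xi$ for $i>j$;
- $|v_i-y_i|<\xi$ for $i\ge j$, and $|c-z^n|<\xi$.

In stage $j$ we have $z=z^j+\alpha_jy_j+O(\xi)$, so $z$ is within $O(\xi)$ of the $j$th segment. On that segment $g\cdot y_j>0$. By compactness, for small $\xi$ there are $\mu,\Gamma>0$, independent of $R$, such that throughout every stage $j$,
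$$v_j\cdot g\ge\mu,\qquad |g|\le\Gamma,\qquad |v_i\cdot g|\le\Gamma\quad(i\ge j).$$
We also take $\xi$ so small that the $O(\xi)$ errors are below $\varepsilon$.

Start in the open set where $|\alpha_i-1|$, $|v_i-y_i|$ and $|c-z^n|$ are all less than $\xi/2$. Suppose that the run has passed through stages $1,\dots,j-1$ and is in stage $j$.

During this stage, $\alpha_j$ decreases at rate at least $\kappa\mu R_j^2$. The stage therefore lasts at most $2/(\kappa\mu R_j^2)$. Summing a geometric series, the total time elapsed since initialization is at most $3/(\kappa\mu R_j^2)$. In that time, each $\alpha_i$ with $i>j$ moves by at most
$$\frac{3\Gamma R_i^2}{\mu R_j^2}\le\frac{3\Gamma}{\mu R^2}.$$
Likewise, $c$ and each $v_i$ move by at most $6\Gamma/(\mu R^2)$.

For large $R$, these bounds are less than $\xi/2$. The run can then leave stage $j$ only by reaching $\alpha_j=0$. At that moment $|z-z^j|<\varepsilon$, and stage $j+1$ begins if $j<n$. ∎

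**Lemma 11.** *Let $Q$ be the set of values of $q$ at the corners of a descending path. Then*
$$\operatorname{drift}(\ell)\ge\max_{q,q'\in Q}\mathrm{TV}(q,q'),\qquad
\operatorname{bias}(\ell)\ge\beta:=\min_{q^*\in\Delta}\max_{q\in Q}\mathrm{TV}(q,q^*).$$

**Proof.** For the first bound, apply Lemma 9 to the part of the path between two corners and let $\varepsilon\to0$.

For the second, fix $\delta>0$. Apply Lemma 9 with $\varepsilon$ so small that each $q(t_j)$ is within $\delta$ of its value at $z^j$. Let $\Theta_j$ be the space of the coordinates $(c,(h_i,w_i)_{i>j})$. The state at time $t_j$ gives a point of $\Theta_j$, which is an initialization of width $n-j$ with the same future logits.

Let $E_j\subset\Theta_j$ consist of the initializations with $\limsup\mathrm{TV}(q(t),q(0))\ge\beta-\delta$. At every time, some member of $Q$ is at distance at least $\beta$ from $q(t)$. Since $Q$ is finite, each run from the open set of Lemma 9 lies in $E_j$ at time $t_j$ for some $j$. It remains to show that the $E_j$ are not all null.

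Let $E\subset\Theta_j$ be null. Consider the states of $\Theta_{j-1}$ from which unit $j$ switches off first, leaving the other coordinates in $E$. Each is obtained by solving (1) backwards, for some time, from a state with $h_j=0$, some $w_j$, and the other coordinates in $E$. These states thus lie in the image of a null subset of $\mathbb R\times\mathbb R^m\times\Theta_j$ under a locally Lipschitz map into $\Theta_{j-1}$. The two spaces have the same dimension, so the image is null.

If all the $E_j$ were null, repeating this step would cover a nonempty open subset of $\Theta_0$ by finitely many null sets. Hence $\operatorname{bias}(\ell)\ge\beta-\delta$ for every $\delta>0$. ∎

**Lemma 12.** *Every non-stationary point has an open neighbourhood $\mathcal N$ with the following property. If $z,z'\in\mathcal N$ and $\ell(z)>\ell(z')$, then a descending path leads from $z$ to $z'$.*

**Proof.** The inverse function theorem gives a $C^1$ diffeomorphism from a neighbourhood $\mathcal N$ onto a ball, with $\ell$ as its first coordinate. Pull back the segment between the images of $z$ and $z'$. This gives a $C^1$ curve $\gamma$ on which $\nabla\ell(\gamma)\cdot\gamma'$ is a negative constant. By uniform continuity, every sufficiently fine inscribed polygon is descending. ∎

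**Lemma 13.** *Suppose that $\ell$ is bounded below and $\nabla\ell$ is globally Lipschitz. Then every run exists for all time and has $g\to0$. Moreover, $|g|\,|\dot z|\le-C\dot\ell$ for a constant $C$ that depends on the initialization.*

**Proof.** The squared speed of the parameters is $-\dot\ell$, which has a finite integral. So the parameters stay bounded on bounded time intervals, and the run is global.

The conservation law gives $\kappa|w_j|^2\le h_j^2+\kappa|w_j(0)|^2$. With $C=2+\kappa|W(0)|^2$, it follows that
$$(1+|h|^2)I\preceq K\preceq C(1+|h|^2)I.$$
Hence $|g||\dot z|\le C\,g^\top Kg=-C\dot\ell$.

In particular $\int|g||\dot z|\,dt<\infty$. Since $\nabla\ell$ is Lipschitz, $|g|^2$ has finite total variation and converges. The limit is $0$ because $\int|g|^2dt\le-\int\dot\ell\,dt<\infty$. ∎

## Appendix C. Theorems related to disambiguating losses

We first check that the standard losses are disambiguating.

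For Libra and Sag, the flow in (D1) increases $z_i-z_j$ at rate at least $1/k$ whenever $i\in Y$ and $j\notin Y$. The flow in (D2) increases $z_i-z_j$ at rate at least $1-p_i$ for every $j\ne i$. So $p_i$ increases, and its limit must be $1$.

For the NLL, Lemma 13 with $n=0$ shows that the gradient tends to $0$ in both flows. In the first, $\mathbf 1_Y\cdot\dot z=1-P$. In the second, $\dot z_i=N(q_i-p_i)+1-p_i\ge1-p_i$. This gives (D1) and (D2).

The main step towards Theorem 7 is the following.

**Lemma 14.** *Let $\ell$ be as in Theorem 7(a). For every open ball $A\subset\mathbb R^m$, every $i\in Y$ and every $\delta\in(0,1)$, some descending path starts in $A$ and ends in $T=\{z:p_i>1-\delta\}$.*

**Proof.** Let $\mathcal R$ be the set of endpoints of descending paths that start in $A$. It is path-connected. It is also open, because the strict inequalities on the last segment survive a small change of its endpoint.

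Suppose that $\mathcal R\cap T=\emptyset$. The set $T$ is open, and it is convex because $\log p_i$ is concave. So it lies in one component $\Omega$ of $\mathbb R^m\setminus\overline{\mathcal R}$. Define the *wall* $Z=\partial\Omega$. It is nonempty, contained in $\partial\mathcal R$, and disjoint from $T$. Also $\mathcal R\cap\overline\Omega=\emptyset$.

**1. The wall is connected.** The complement of $\Omega$ is the union of $\overline{\mathcal R}$ and the closures of the other components, each of which meets $\overline{\mathcal R}$. It is therefore connected.

Suppose that $Z$ splits into two disjoint nonempty closed sets. Choose a continuous $\phi:\mathbb R^m\to[0,1]$ that equals $0$ on one and $1$ on the other. The map that equals $\phi \bmod 1$ on $\overline\Omega$ and $0$ outside $\Omega$ is continuous into $\mathbb R/\mathbb Z$. Since $\mathbb R^m$ is simply connected, it has a continuous real lift $F$.

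By connectedness, $F$ is constant outside $\Omega$, and $F-\phi$ is constant on $\overline\Omega$. Both sets contain $Z$, so $\phi$ is constant on $Z$. This is a contradiction.

**2. The loss is constant on the wall.** Take a non-stationary point of $\partial\mathcal R$ and its neighbourhood $\mathcal N$ from Lemma 12. Put $\lambda_{\mathcal N}=\sup_{\mathcal R\cap\mathcal N}\ell$. That lemma gives
$$\mathcal N\cap\{\ell<\lambda_{\mathcal N}\}\subset\mathcal R\cap\mathcal N\subset\{\ell\le\lambda_{\mathcal N}\}. \tag{5}$$
Hence $\ell=\lambda_{\mathcal N}$ on $\partial\mathcal R\cap\mathcal N$. Countably many such neighbourhoods cover the non-stationary points of $Z$, so these points contribute countably many values of $\ell$.

If there are stationary points, then $\ell$ is analytic. Their values form a null set, as they do for every $C^\infty$ function (Sard, 1942). Thus $\ell(Z)$ is a connected null subset of $\mathbb R$, that is, a single value $\lambda$.

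**3. We have $\ell\ge\lambda$ outside $\overline\Omega$.** Suppose that $z\notin\overline\Omega$ and $\ell(z)<\lambda$. For large $N$, the inequality $N\ell-\log p_i<N\lambda$ holds at $z$, and hence on a neighbourhood of $z$ disjoint from $\overline\Omega$. On $Z$ we have $N\ell-\log p_i\ge N\lambda$. So the flow in (D2), started in this neighbourhood, never reaches $Z$ and never enters $T$. This contradicts (D2).

**4. The wall is stationary.** If $Z$ contained a non-stationary point, (5) would give points of $\mathcal R$ with $\ell<\lambda$, contrary to Step 3. This finishes the proof when $\ell$ has no stationary points.

**5. The analytic case.** Fix $z^*\in Z$. The gradient inequality of Łojasiewicz (1963) for analytic functions provides $\theta\in(0,1)$, $C>0$ and a ball around $z^*$ on which
$$|\ell-\lambda|^\theta\le C|\nabla\ell|.$$
Start the flow $\dot z=-\nabla\ell$ at a point of $\mathcal R$ near $z^*$. By uniqueness of solutions, it never reaches the stationary set $Z$. It therefore stays outside $\overline\Omega$, where $\ell\ge\lambda$. If it reaches the value $\lambda$, it stops moving. Otherwise, while it is in the ball,
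$$-\frac d{dt}(\ell-\lambda)^{1-\theta}\ge\frac{1-\theta}{C}\,|\dot z|.$$
Its length before leaving the ball is thus at most $C(\ell(z(0))-\lambda)^{1-\theta}/(1-\theta)$. This tends to $0$ as $z(0)\to z^*$. So the trajectories from a nonempty open set never leave the ball, and do not have $P\to1$. This contradicts (D1). ∎

**Proof of Theorem 7(a).** Let $A_0$ be the open ball of radius $\delta$ around $z^\circ$. The set of endpoints of descending paths from an open ball is open. Lemma 14 therefore lets us choose successive open balls $A_j\subset\{p_{i_j}>1-\delta\}$ such that every point of $A_j$ is the endpoint of a descending path from $A_{j-1}$.

Pick a point of $A_r$ and work backwards. Concatenation gives one descending path that starts in $A_0$ and has corners in $A_1,\dots,A_r$, in order. Lemma 9 gives the required runs.

Finally, let $i_1,\dots,i_k$ enumerate $Y$. Distinct vertices of $\Delta$ are at distance $1$, and every $q^*\in\Delta$ has $\max_i\mathrm{TV}(e_i,q^*)\ge1-1/k$. Apply Lemma 11 and let $\delta\to0$. ∎

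**Proof of Theorem 7(b).** With $\Pi$ as in Appendix A, put
$$u=\Pi z,\qquad G=\ell_{\rm Lib}+\tfrac12|u|^2,\qquad\ell=e^G.$$
For $i\in Y$ we have $u_i=\log p_i-\frac1k\sum_{j\in Y}\log p_j$. So $\ell$ is analytic and acceptable-dependent. Write $\nu=-\nabla\ell_{\rm Lib}$. Then $\nabla G=u-\nu$ with $u\perp\nu$, which gives $|\nabla G|^2\ge1/k$. Hence there are no stationary points.

**1. Every run fits.** The runs of $\ell$ are time reparametrizations of those of $G$, so we consider the latter. By (1),
$$\frac d{dt}\big(|\Pi W|^2+|\Pi c|^2\big)=-2|u|^2.$$
Thus $\Pi W$ and $\Pi c$ are bounded, and $\int|u|^2dt<\infty$. It follows that $|u|=O(1+|h|)$. The equations for $h$, $(I-\Pi)W$ and $(I-\Pi)c$ then have linear growth, so the run is global.

Since $K\succeq I$, we have $\dot G\le-1/k$, and so $\ell_{\rm Lib}\to-\infty$. The inequality $(1-P)/P\le e^{\ell_{\rm Lib}}$ gives $P\to1$. The case $n=0$ is (D1).

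**2. Every run ends at the uniform distribution.** Put $\Lambda=1+|h|^2$. We have $|w_j\cdot u|=O(|u|)$ because $\Pi W$ is bounded, and $|w_j|=O(\sqrt\Lambda)$ by the conservation law. From (2), for some constant $C$,
$$\frac12\frac d{dt}|u|^2=-u^\top K(u-\nu)\le-\Lambda|u|^2+C\sqrt\Lambda\,|u|\le\frac{C^2}4.$$
A nonnegative integrable function whose derivative is bounded above tends to $0$. So $u\to0$ and $q$ tends to the uniform distribution. The bias is therefore $1-1/k$.

**3. Condition (D2) holds.** The function $Ne^G-\log p_i$ is convex and positive. It tends to $0$ along $z=re_i+r^3\mathbf 1_Y$ as $r\to\infty$. Gradient flow drives a convex function to its infimum, so $p_i\to1$. ∎

## Appendix D. Theorems related to losses without stationary points

### D.1 The lower bound

**Lemma 15.** *For every continuous $f:\Delta\to\mathbb R$, there are a permutation $\pi$ of $Y$ without fixed points and a compact connected set $S\subset\Delta$ such that $f$ is constant on $S$, and $S$ meets every edge $[e_i,e_{\pi(i)}]$.*

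**Proof.** Fix $\varepsilon>0$. The components of the sets $\{|f-j\varepsilon|<\varepsilon\}$, for $j\in\mathbb Z$, form a relatively open cover of $\Delta$. Each point lies in at most two of them. Choose a finite subcover, and join two members by an edge if they intersect. The resulting graph is connected.

**1. The graph is a tree.** Fix adjacent members $A,B$ and a partition of unity $(\phi_C)$ subordinate to the subcover. Define a map $\Delta\to\mathbb R/\mathbb Z$ to be $\phi_B$ on $A\cap B$ and $0$ elsewhere. It equals $-\phi_A$ modulo $1$ on $B$, and it vanishes outside the support of $\phi_B$. So it is continuous, and it has a continuous real lift $F$.

By connectedness of the members, there are integers $n_C$ with
$$F=n_A+\phi_B\text{ on }A,\qquad F=n_B-\phi_A\text{ on }B,\qquad F=n_C\text{ on every other member }C.$$
On $A\cap B$ we have $\phi_A+\phi_B=1$, so $n_B=n_A+1$. Every other adjacent pair has equal integers, since no point lies in three members. Hence the edge $AB$ is on no cycle.

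**2. A central member.** Assign each vertex $e_i$ to a member that contains it. A finite weighted tree has a centroid. In our case this is a member $C_0$ whose deletion leaves components with at most $k/2$ assigned vertices each.

Partition $Y$ into blocks according to these components, and give each label assigned to $C_0$ a block of its own. If $i$ and $j$ are in different blocks, then $[e_i,e_j]$ meets $C_0$. Otherwise, the members that meet this segment would connect the members assigned to $e_i$ and $e_j$ while avoiding $C_0$.

List the labels block by block, and let $\pi$ be the cyclic shift by $\lfloor k/2\rfloor$ places. Each block has at most $\lfloor k/2\rfloor$ labels, so $i$ and $\pi(i)$ are always in different blocks. Thus $\overline{C_0}$ is compact and connected, meets every $[e_i,e_{\pi(i)}]$, and has $f$ varying by at most $2\varepsilon$ on it.

**3. The limit.** Let $\varepsilon\to0$ along a sequence on which $\pi$ is fixed and $\overline{C_0}$ converges in the Hausdorff metric. The limit $S$ is compact and connected, and it has the stated properties. ∎

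**Proof of Theorem 8(a).** Fix $\delta\in(0,1)$. For $q\in\Delta$, define logits $\zeta(q)$ by
$$\zeta(q)_i=\log\big((1-\delta)q_i+\delta/k\big)\ \text{ for } i\in Y,\qquad \zeta(q)_j=0\ \text{ for } j\notin Y.$$
Their conditional distribution on $Y$ is within $\delta$ of $q$. Apply Lemma 15 to $f=\ell\circ\zeta$, and choose $q^{(i)}\in S\cap[e_i,e_{\pi(i)}]$. The set $\zeta(S)$ is connected, and $\ell$ has a constant value $\lambda$ on it.

Cover $\zeta(S)$ by neighbourhoods from Lemma 12. By connectedness, there is a finite sequence $y_0,\dots,y_r$ in $\zeta(S)$ that includes every $\zeta(q^{(i)})$ and has consecutive terms in a common neighbourhood. No $y_j$ is stationary. For small $\varepsilon>0$ we can therefore choose $y_j'$ with $\ell(y_j')=\lambda-j\varepsilon$, where $y'_j\to y_j$ as $\varepsilon\to0$.

For small $\varepsilon$, Lemma 12 joins these points into one descending path. For each $i$, this path has a corner whose conditional distribution is within $2\delta$ of $q^{(i)}$.

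Since $q^{(i)}$ is supported on $\{i,\pi(i)\}$, every $q^*\in\Delta$ satisfies
$$\max_i\mathrm{TV}(q^{(i)},q^*)\ge\frac1k\sum_{i\in Y}\big(1-q^*_i-q^*_{\pi(i)}\big)=1-\frac2k .$$
If $k\ge4$, then $\pi$ has two cycles or a cycle of length at least four. So two of the pairs $\{i,\pi(i)\}$ are disjoint, and the corresponding distributions are at distance $1$.

If $k=3$, each of the three edges contains one of the $q^{(i)}$. Any of these points has a coordinate of size at least $1/2$, and that coordinate vanishes on the opposite edge. So two of them are at distance at least $1/2$.

Lemma 11 now gives both bounds as $\delta\to0$. ∎

### D.2 The upper bound

Choose $\tau\ge1/2$, $\varepsilon>0$ and an integer $J\ge1$ with $\tau+J\varepsilon<1$. Define
$$\chi(s)=\sin^2\big(\pi(s-\tau)/\varepsilon\big)\ \text{ for }s\in[\tau,\tau+J\varepsilon],\qquad\chi(s)=0\ \text{ otherwise}.$$
Call the points where $\chi=1$ *peaks*. For a small $\eta\in(0,1/2)$, put
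$$M=\max_{i\in Y}q_i,\qquad X=\chi(M)=\sum_{i\in Y}\chi(q_i),\qquad B=\prod_{i\in Y}p_i^{1/k},\qquad \ell=X-\eta B. \tag{6}$$
The two expressions for $X$ agree because at most one $q_i$ exceeds $1/2$. This loss is bounded and acceptable-dependent, and its gradient is globally Lipschitz. Since $\nabla B=B(\mathbf 1_Y/k-p)$,
$$\mathbf 1_Y\cdot g=-\eta B(1-P)<0. \tag{7}$$
So it has no stationary points.

If $X=0$ at some time, then $\ell<0$, and hence $X<\eta$, from then on. We call this the *barrier property*: after visiting a zero of $\chi$, the value $M$ never reaches a peak.

**Lemma 16.** *For sufficiently small $\eta$, every run of (6) fits. Every limit point $q^*$ of $q(t)$ is uniform or satisfies $\chi'(\max_iq_i^*)<0$.*

**Proof.** By Lemma 13, $g\to0$. The loss decreases strictly to a limit $\ell_\infty<1$.

We have $\chi'^2=(2\pi/\varepsilon)^2\chi(1-\chi)$. Also, $\partial q_i/\partial z_i=q_i(1-q_i)$ is bounded below when $q_i$ is in the support of $\chi$. So there is a $\gamma>0$, independent of $\eta$, with
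$$|\nabla X|\ge\gamma\sqrt{X(1-X)}.$$

We claim that $B$ stays bounded away from $0$. Suppose instead that $B\to0$ along a sequence of times. Since $|\nabla B|\le\sqrt2B$, we have $\nabla X\to0$ along this sequence, and so $X(1-X)\to0$. Hence $\ell_\infty\in\{0,1\}$, which forces $\ell_\infty=0$.

At all late times we then have $0<\ell<\eta$, and thus $\eta B<X<2\eta$. If $\eta$ is small in terms of $\gamma$, it follows that
$$|g|\ge\gamma\sqrt{X(1-X)}-\sqrt2X\ge\tfrac\gamma2\sqrt X\ge\tfrac\gamma2\sqrt\ell .$$
Lemma 13 gives $|\dot z|\le-(2C/\gamma)\,\dot\ell/\sqrt\ell$, which has a finite integral. So $z$ is bounded, contradicting $B\to0$. This proves the claim.

Now (7) gives $P\to1$. Take times along which $q\to q^*$ and $B\to B^*>0$, and let $i$ maximize $q^*_i$. Passing to the limit in $g_i$ gives
$$\chi'(q_i^*)\,q_i^*(1-q_i^*)+\eta B^*(q_i^*-1/k)=0.$$
Either $q_i^*=1/k$ and $q^*$ is uniform, or $\chi'(q_i^*)<0$. ∎

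**Proof of Theorem 8(b).** We use (6) with $\eta$ as in Lemma 16.

**1. Bias for $k\ge3$.** Take $\varepsilon\le1/6$, $J=1$ and $\tau=1-1/k-\varepsilon$. Let $q^*$ be a limit point of a run.

Suppose that $q^*$ is uniform. Then $M(0)<1-1/k$, since otherwise $M$ would start at a zero of $\chi$ and later cross the peak. So the largest coordinate of $q(0)$ is at least $1/k$, and the other coordinates sum to at least $1/k$. Hence
$$\mathrm{TV}(q(0),q^*)=1-\sum_{i\in Y}\min(q_i(0),1/k)\le1-2/k.$$

Otherwise, Lemma 16 shows that some $q_i^*$ lies above the peak. By the barrier property, $M(t)>\tau\ge1/2$ at all times. The leading label therefore never changes, and $q_i(0)>\tau$. This gives
$$\mathrm{TV}(q(0),q^*)\le1-\tau=1/k+\varepsilon\le1-2/k+\varepsilon.$$

**2. Drift for $k\le3$, and bias for $k=2$.** Take $\tau=1/2$ and $\varepsilon=1/(2J+2)$. If $\max(M,1/2)$ moved more than $2\varepsilon$ from its initial value, then $M$ would visit a zero of $\chi$ and afterwards a peak. The barrier property rules this out. There are thus two cases:

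- If $M(0)>1/2+2\varepsilon$, the leading label never changes. Its conditional probability stays above $1/2$ and within $2\varepsilon$ of its initial value.
- If $M(0)\le1/2+2\varepsilon$, then $M(t)\le1/2+4\varepsilon$ at all times.

For $k=2$, the drift is at most $6\varepsilon$, and so is the bias. For $k=3$, the first case gives distance at most $1/2$. In the second, $\mathrm{TV}(q(t),q(0))=\max_i|q_i(t)-q_i(0)|\le1/2+4\varepsilon$.

For $k\ge4$, the drift bound of $1$ holds trivially. Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix E. Other architectures

**Deeper ReLU networks.** Make every unit before the last hidden layer inactive, which is an open condition. The last hidden layer then obeys (1) with $\kappa=1$. So Theorems 7(a) and 8(a) hold for any positive number of hidden layers, provided that the last one is wide enough.

**Smooth activations.** Switching units off is not essential. Let $\psi$ be any non-polynomial $C^2$ activation, and consider two hidden layers, the first of width one:
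$$z=W\psi\big(V\psi(a)+\beta\big)+c.$$
Here $a$ is the scalar pre-activation of the first layer, and $V,\beta$ belong to the second.

Round the corners of a descending path. This gives a $C^1$ curve $\gamma$ on $[0,1]$ that starts near $z^0$, passes near the corners in order, and has $\nabla\ell(\gamma)\cdot\gamma'<0$. Linear combinations of the functions $s\mapsto\psi(vs+\beta)$ are dense in $C^1[0,1]$ (Pinkus, 1999, Theorem 4.1). We may therefore assume that $\gamma(s)=W^0\psi(v^0s+\beta^0)+c^0$.

Choose $a_0$ with $\psi'(a_0)\ne0$, and for large $R$ put
$$s=R(\psi(a)-\psi(a_0)),\qquad v=V/R,\qquad\tilde\beta=\beta+V\psi(a_0).$$
Then $z=W\psi(vs+\tilde\beta)+c$, and
$$\dot s=-\kappa R^2\psi'(a)^2\;g\cdot\partial_sz.$$
Start with $a$ near $a_0$, $s$ near $0$, and $(W,v,\tilde\beta,c)$ near $(W^0,v^0,\beta^0,c^0)$. While $s\le1$ and these four parameters remain in a small fixed neighbourhood, we have $a=a_0+O(1/R)$ and $\dot s\ge\mu R^2$ for some $\mu>0$ independent of $R$. The velocities of the four parameters are bounded independently of $R$. So $s$ reaches $1$ in time $O(R^{-2})$, during which they move by $O(R^{-2})$.

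The logits therefore follow the path from an open set of initializations. The collapse statement in Theorem 7(a) and the lower bounds on drift carry over. Restarting at the corners, as in Lemma 11, also gives the lower bounds on bias, with "every initialization" in place of "almost every initialization" in Definition 3.

## References

E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

T. Bárta, R. Chill and E. Fašangová. Every ordinary differential equation with a strict Lyapunov function is a gradient system. *Monatshefte für Mathematik* 166, 2012.

T. Cour, B. Sapp and B. Taskar. Learning from partial labels. *JMLR* 12, 2011.

S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

M. Dymetman. Binary rewards and reinforcement learning: Fundamental challenges. arXiv:2605.02375, 2026.

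M. Entov and L. Polterovich. Calabi quasimorphism and quantum homology. *IMRN*, 2003.

L. Feng, J. Lv, B. Han, M. Xu, G. Niu, X. Geng, B. An and M. Sugiyama. Provably consistent partial-label learning. *NeurIPS*, 2020.

K. Guu, P. Pasupat, E. Liu and P. Liang. From language to programs: Bridging reinforcement learning and maximum marginal likelihood. *ACL*, 2017.

R. Karasev. A topological central point theorem. arXiv:1011.1802, 2010.

A. Kronrod. On functions of two variables. *Uspekhi Matematicheskikh Nauk* 5, 1950.

D. Kunin, A. Raventós, C. Dominé, F. Chen, D. Klindt, A. Saxe and S. Ganguli. Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. arXiv:2406.06158, 2024.

S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.

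A. Sard. The measure of the critical values of differentiable maps. *Bulletin of the AMS* 48, 1942.

A. Varre, M. Rofin and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin and J. Bruna. Gradient dynamics of shallow univariate ReLU networks. arXiv:1906.07842, 2019.

Z. Zombori and B. Indruck. Partial label learning for automated theorem proving. arXiv:2507.03314, 2025.

Z. Zombori, A. Rissaki, K. Szabó, W. Gatterbauer and M. Benedikt. Towards unbiased exploration in partial label learning. arXiv:2307.00465, 2023.
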